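# GOALS AS INSTRUMENTS: IDENTIFYING CONFOUNDED MARKOV DECISION PROCESSES FROM OPTIMAL DEMONSTRATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a demonstrator reacts to noise that the learner cannot see, its logs generally give only bounds on the value of a new policy. We show that the bounds can close when the logs come from several demonstrators, each optimal for a different known task. Tasks reward states only, so no action is ever forced or paid for. Consider a Markov decision process with $n$ states and a fixed number $m$ of actions, and suppose that every log covers every state.

If the demonstrators see all of the current noise, and different actions lead to different next states, then $O(\log^{m-2}n)$ suitably chosen tasks identify the transitions and rewards, for any noise distribution. For $m\ge3$, $\Omega(\log n/\log\log n)$ tasks are necessary in the worst case. The count is therefore tight up to a factor $\log\log n$ for three actions.

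If the demonstrators see only a finite-valued signal and $n\ge\max(m,3)$, then for almost every transition kernel, polynomially many tasks (depending on the kernel) identify the process. This holds even against rival models with arbitrary signals. There are also exceptional models that no collection of tasks identifies.

## 1 INTRODUCTION

Off-policy evaluation usually assumes that logged actions were chosen from the recorded state alone. A pilot who feels a gust before steering breaks this assumption, because the gust affects both the action and its result. Zhang & Bareinboim (2025) treat this setting with a causal Bellman equation. Whenever the demonstrator's action differs from the target policy's, the equation substitutes the worst or best possible outcome. The resulting interval needs no parametric assumption, but it does not shrink with more data.

Further information is needed to close the interval. Existing methods obtain it from proxies for the confounder, limits on its strength, or instruments that move the action. We obtain it from the fact that demonstrators pursue goals. Two pilots who meet the same gust and have different destinations will steer differently.

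A goal is an unusual instrument. The action it induces depends on the hidden noise, so the learner may have no way to make any particular action likely. One remedy is to use a separate goal for each of the $n$ states, which requires $n$ experts. We show that exponentially fewer can suffice, since optimality ties the logs of different tasks together through exact linear identities.

Our contributions are as follows.

1. We extend the causal Bellman equation to signed combinations of logs.
2. For fully informed demonstrators whose actions have distinct successors, we identify the process from polylogarithmically many tasks when $m$ is fixed. The same weights give eligibility traces that remain unbiased under persistent confounding, provided a one-step task is redrawn at every step.
3. We prove a lower bound on the number of tasks, which is nearly tight for three actions.
4. For partially informed demonstrators, we give conditions for identification and an example in which it fails.

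Appendix A discusses related work, and Appendix B contains the proofs.

**Notations.** Capital letters denote random variables and calligraphic letters their domains. We write $[L]=\{1,\dots,L\}$, and we view functions and distributions on states as vectors in $\mathbb R^n$.

## 2 CONFOUNDED LOGS FROM SEVERAL TASKS

**Definition 1 (Model).** A model has finite sets of states $\mathcal S$, actions $\mathcal X$ and rewards $\mathcal Y\subset[a,b]$, with $n=|\mathcal S|\ge2$ and $m=|\mathcal X|\ge2$. The noise variables $U_t$ are i.i.d. with an arbitrary distribution, and
$$Y_t\leftarrow f_Y(S_t,X_t,U_t),\qquad S_{t+1}\leftarrow f_S(S_t,X_t,U_t),\qquad O_t\leftarrow f_O(S_t,U_t).$$
The demonstrator sees the signal $O_t$ before acting. The model also specifies a priority order on actions for each pair $(s,o)$.

The model is *fully informed* if $O_t=U_t$. It has *distinct successors* if $x\mapsto f_S(s,x,u)$ is injective for all $s,u$.

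The learner sees neither $U_t$ nor $O_t$. The value $V_\pi$ of a policy $\pi(x\mid s)$, with discount $\gamma<1$, is determined by the interventional kernel
$$T(y,s'\mid s,x)=P\big(f_Y(s,x,U)=y,\ f_S(s,x,U)=s'\big).$$
Let $v_x(s,o)\in\mathbb R^n$ be the distribution of $f_S(s,x,U)$ given the signal $o$.

**Definition 2 (Task).** A task consists of a payoff $r:\mathcal S\to\mathbb R$, received on entering a state, and a discount $\beta:\mathcal S\to[0,1)$, applied to what follows. Its *preference vector* $W$ is the unique solution of
$$W(s)=r(s)+\beta(s)\,\mathbb E\Big[\max_x\langle v_x(s,O),W\rangle\Big].\tag{1}$$
The optimal demonstrator picks an action maximizing $\langle v_x(s,O),W\rangle$, and breaks ties by the priority order. We write $\chi_W(x\mid s,u)\in\{0,1\}$ for the indicator that it picks $x$.

The learner's reward $Y_t$ is logged, but it plays no part in the demonstrator's objective. For fixed $\beta$, the map $r\mapsto W$ is a homeomorphism of $\mathbb R^n$, because Eq. (1) is a contraction in $W$ and can be solved explicitly for $r$.

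We assume that the learner knows $K$ tasks and that the log of each task covers every state. The learner thus knows
$$P_k(x,y,s'\mid s)=\mathbb E\big[\chi_{W_k}(x\mid s,U)\,\mathbb 1\{f_Y(s,x,U)=y,\ f_S(s,x,U)=s'\}\big].\tag{2}$$
Nothing is assumed about which actions appear in the logs.

A model is *compatible* if its optimal demonstrators produce the same $P_1,\dots,P_K$. The expectation in Eq. (1) equals $\sum_{s'}P_k(s'\mid s)W_k(s')$. Hence $W_k$ can be computed from the log, and it is the same in all compatible models. The tasks *identify* the true model within a class if every compatible model in that class has the same kernel $T$.

**Example 1 (Windy Gridworld).** Let $S_{t+1}=S_t+X_t+U_t$ on a discrete torus, and let the demonstrator sense the wind $U_t$. This model is fully informed and has distinct successors, for any wind distribution. Suppose there are two actions, and two tasks rank the states in strictly opposite orders. In every wind, exactly one of the two demonstrators picks $x$. Therefore $T=P_1+P_2$, although each log may be heavily confounded.

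With more actions, we will subtract logs as well as add them. Given real weights $c_k(s,x,s')$, define
$$\Lambda(s,x,u)=\sum_{k=1}^Kc_k\big(s,x,f_S(s,x,u)\big)\,\chi_{W_k}(x\mid s,u).\tag{3}$$
The weights are *admissible* for a class if $\Lambda\le1$ almost surely in every compatible model of the class. Put
$$\tilde T(y,s'\mid s,x)=\max\Big\{0,\ \sum_kc_k(s,x,s')P_k(x,y,s'\mid s)\Big\},\qquad \eta(s,x)=1-\sum_{y,s'}\tilde T(y,s'\mid s,x).$$

**Theorem 1 (Weighted Causal Bellman Equation).** *Let the weights be admissible for a class containing the true model. Let $\underline V$ solve*
$$\underline V(s)=\sum_x\pi(x\mid s)\Big(\sum_{y,s'}\tilde T(y,s'\mid s,x)\big(y+\gamma\underline V(s')\big)+\eta(s,x)\big(a+\gamma\min_{s'}\underline V(s')\big)\Big),\tag{4}$$
*and define $\overline V$ likewise with $b$ and $\max$. In every compatible model of the class, $\underline V\le V_\pi\le\overline V$ and*
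$$\overline V(s)-\underline V(s)\le\frac{2(b-a)}{1-\gamma}\,\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^{t-1}\eta(S_t,X_t)\ \Big|\ S_1=s\Big].\tag{5}$$
*If $\Lambda=1$ almost surely in the true model, then the tasks identify it within the class, and $T=\tilde T$.*

One task with weight 1 gives the equation of Zhang & Bareinboim (2025). The rest of the paper concerns when $\Lambda=1$ can be achieved.

## 3 FULLY INFORMED DEMONSTRATORS

### 3.1 IDENTIFICATION FROM FEW TASKS

A fully informed demonstrator moves to the available state that it ranks highest, so only the ranking induced by $W$ matters.

Give each state a label $\ell(s)\subseteq[L]$. Each *goal* $J\subseteq[L]$ defines a lexicographic ranking $\succ_J$. If two states have different labels, find the least index on which their labels differ, and prefer the state whose label agrees with $J$ at that index. States with equal labels are ranked in a fixed order that does not depend on $J$.

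Every ranking is induced by some task. If $\beta\equiv0$, then $W=r$, and the task can be written down without knowing the environment. For any other $\beta$, a suitable payoff exists by Eq. (1), although it depends on the environment.

Fix an integer $d\ge m-1$. For each $J$ with $|J|<d$, define
$$w_J(s')=\sum_{I:\ J\subseteq I\subseteq\ell(s'),\ |I|<d}(-1)^{|I|-|J|}.\tag{6}$$
We use two tasks for each such $J$:

- a task with ranking $\succ_J$ and weight $w_J(s')$;
- a task with ranking $\succ_{[L]\setminus J}$ and weight $(-1)^{d+1}w_J(s')$.

The total number of tasks is $K=2\sum_{i<d}\binom Li$.

**Theorem 2 (Identification from Few Tasks).** *Suppose the true model is fully informed.*

*(i) If the labels are distinct, then $\Lambda\equiv1$ in every fully informed model with distinct successors. The tasks identify every such model within that class. With $L=\lceil\log_2n\rceil$ and $d=m-1$, their number is $2$ for $m=2$, is $2\lceil\log_2n\rceil+2$ for $m=3$, and is $O(\log^{m-2}n)$ for fixed $m$.*

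*(ii) If $d$ is even, then for any labels the weights are admissible for all fully informed models. Moreover, $\eta(s,x)$ is at most the probability that another action leads to a state with the same label as $f_S(s,x,U)$. If the true model has distinct successors and the labels are independent and uniform, then for every $n$,*
$$\mathbb E\big[\overline V(s)-\underline V(s)\big]\le\frac{2(m-1)(b-a)}{(1-\gamma)^2}\,2^{-L}.$$

*(iii) Let the labels be distinct, and let the true model have distinct successors. If the goals are instead drawn independently and uniformly, they identify the model among all fully informed models after an expected number of at most $2^{m-1}\sum_{i<m}\binom Li$ tasks.*

The weights in Eq. (6) are integers of absolute value at most $K/2$. Suppose each task supplies $N$ independent transitions from a state. In case (i), the interventional mean of any $[0,1]$-valued function of $(Y,S')$ then has an unbiased estimate with variance at most $K^3/N$. For fixed $m$, the statistical cost of the cancellation is polylogarithmic in $n$.

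The identity $\Lambda=1$ holds separately for each noise value. The weights can therefore replace importance ratios along a whole trajectory, even if the confounder has memory.

**Corollary 1 (Signed Eligibility Traces).** *In the setting of Theorem 2(i), allow the law of $U_t$ to depend arbitrarily on earlier noise, states, actions and rewards. At each step, draw a task $k_t$ uniformly, independently of the past and of $U_t$, and let the demonstrator pick the successor ranked highest by that task. Write $c_k(s')$ for the weight of task $k$, and set*
$$e_0=1,\qquad e_t=e_{t-1}\cdot K\,c_{k_t}(S_{t+1})\,\pi(X_t\mid S_t).$$
*Then $\mathbb E[e_tY_t]=\mathbb E_\pi[Y_t]$ for every $t$.*

As with ordinary importance sampling, the variance of $e_t$ may grow exponentially in $t$.

### 3.2 A LOWER BOUND

Let $\mathcal M_0$ be the following fully informed model. The noise is $U=(F,\xi)$, where $F$ is a uniformly random injection from $\mathcal X$ to $\mathcal S$, and $\xi$ is independent and uniform on $[0,1]$. Action $x$ leads to $F(x)$ and pays $\mathbb 1\{\xi\le1/2\}$. Actions are prioritized by a fixed order on their successors.

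**Theorem 3 (Number of Tasks Required).** *Let $m\ge3$, $K\ge1$ and $n>4m\,2^K(2K+m)^{2K}$. Put $\Delta=\frac12K^{-K/2}n^{-m}$. For any $K$ tasks and any action $x$, there are two models with the same logs as $\mathcal M_0$ that differ from it only in the reward of $x$. At every state, the mean reward of $x$ is at least $\frac12+\Delta$ in one model and at most $\frac12-\Delta$ in the other.*

The logs thus cannot tell whether $x$ is the best action or the worst. For fixed $m\ge3$, identification needs $\Omega(\log n/\log\log n)$ tasks, even if they are chosen with knowledge of the model.

For three actions with distinct successors and fixed $\gamma,a,b$, Theorems 2 and 3 also nearly settle how fast the bounds can shrink. The best worst-case width with $K$ tasks lies between $e^{-O(K\log K)}$ and $O(2^{-K/2})$.

For comparison, the intersection bounds of Manski (1990) use $\tilde T=\max_kP_k$. In $\mathcal M_0$, they leave $\eta\ge1/(8K)$ for any $K\le n/2$ tasks (Appendix B).

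## 4 PARTIALLY INFORMED DEMONSTRATORS

Now suppose that the signal leaves the next state uncertain. Fix $s$ and $x$. For $x'\ne x$, define the *contrast*
$$\delta_{x'}(o)=v_x(s,o)-v_{x'}(s,o).$$
Given the signal $o$, the preference vectors that select $x$ form a cone bounded by at most $m-1$ hyperplanes. The log jumps when $W$ crosses the boundary of one of these cones. Each signal value can account for only $m-1$ hyperplanes, so the jumps give a lower bound on the probability behind them in any model.

**Theorem 4 (Generic Identification).** *Suppose the true signal takes at most $N$ values at each state, and that for all $s,x$:*

*(a) for each signal value, the $m-1$ contrasts are linearly independent;*

*(b) contrasts belonging to different signal values are never parallel.*

*Then, for any fixed $\beta$, some family of at most $2N^2m^3n^2$ tasks identifies the true model within the class of all models. If payoffs are drawn independently from a distribution with full support on $\mathbb R^n$, then almost surely finitely many of them identify it.*

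When $n\ge\max(m,3)$, conditions (a) and (b) exclude only a proper algebraic subset of the possible vectors $v_x(s,o)$. They therefore hold almost everywhere. The learner need not assume these conditions or know $N$, since the rival models are unrestricted.

For three actions we can also handle continuous signals.

**Theorem 5 (Three Actions, Arbitrary Signals).** *Let $m=3$ and fix $s,x$. Suppose both contrasts are almost surely nonzero, and let $\nu$ be the average of the distributions of their unit directions. If $\nu$ and its reflection through the origin are mutually singular, then the logs of all tasks determine $T(\cdot\mid s,x)$ within the class of all models.*

Some condition of this kind is necessary.

**Example 2.** Let $n=m=3$, and let the signal be uniform on $\{0,1,2\}$. The actions are $x',x,x''$ in decreasing priority. Take linearly independent $g_1,g_2\in\mathbb R^3$ whose entries sum to zero and have absolute value at most $1/6$. Let $v_x$ be uniform for every signal, and write $w_i=\langle g_i,W\rangle$. Define the other two actions by the following contrasts.

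| Signal | $(\delta_{x'},\delta_{x''})$ | $x$ is chosen when |
|---|---|---|
| 0 | $(g_1,\ g_2)$ | $w_1>0$ and $w_2\ge0$ |
| 1 | $(g_1-g_2,\ g_2)$ | $w_1>w_2\ge0$ |
| 2 | $(g_1,\ g_2-g_1)$ | $w_2\ge w_1>0$ |

The first region is the disjoint union of the other two. Let $x$ pay $\mathbb 1\{O=0\}$ in one model and $\mathbb 1\{O\ne0\}$ in another, and let the other actions pay $1/2$. The two models have identical logs for every task. Yet the mean reward of $x$ is $1/3$ in the first model and $2/3$ in the second.

## 5 CONCLUSION

Logs from optimal demonstrators with different goals can identify a confounded decision process without any intervention on actions. With full information, distinct successors and a fixed number of actions, polylogarithmically many tasks suffice.

Our results assume exact optimality and coverage of all states. Theorems 4 and 5 are statements about identification and give no uniform estimation rate. For $m\ge4$, we have not closed the gap between the lower bound $\log n/\log\log n$ and the upper bound $\log^{m-2}n$.

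## A RELATED WORK

This paper draws on confounded policy evaluation, the econometrics of self-selection, and the combinatorics of permutation families.

**Confounded Policy Evaluation** Manski (1990) and Balke & Pearl (1997) bound single-stage effects, with and without instruments. Zhang & Bareinboim (2025) carry Manski's bounds to infinite horizons, and our model and Eq. (4) build directly on theirs. Kallus & Zhou (2020) restrict the strength of confounding, while Bennett & Kallus (2024) obtain identification from proxies. We restrict how the demonstrators choose. A fully informed demonstrator is an agent with one-step lookahead, as in Merlis (2024). Corollary 1 follows the per-decision importance sampling of Precup et al. (2000).

**Self-Selection** One step of our model is a Roy model. The closest earlier idea is due to Heckman & Honoré (1990), who identify skill distributions from continuous variation in prices. Mourifié et al. (2020) derive sharp bounds for Roy models. Signed combinations across instrument values appear in Heckman & Pinto (2018) and Lee & Salanié (2018). Our weights also depend on the realized outcome, and we bound the number of instrument values required. The use of the hemispherical transform in Theorem 5, with a condition excluding opposite directions, comes from the binary choice literature (Gautier & Kitamura, 2013; Gautier & Hoderlein, 2015).

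**Learning Dynamics from Diverse Behavior** Richens et al. (2025) recover transition probabilities by querying a goal-conditioned policy in a fully observed environment. Schur (2026) uses demonstrator diversity to recover unrecorded actions, assuming that identity affects the next observation only through the action. That conditional independence fails in our setting, where each demonstrator selects on the noise.

**Permutation Families** In a min-wise independent family, each member of a set is equally likely to come first (Broder et al., 2000). Our requirement is a signed analogue, in which each member has its own weights. Lexicographic orders with reversed coordinates go back to Spencer (1971).

To our knowledge, the bounds on the number of tasks in Theorems 2 and 3, and identification against unrestricted rivals in Theorem 4, are new.

## B PROOFS

**Theorem 1 (Weighted Causal Bellman Equation).**

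*Proof.* By Eqs. (2) and (3),
$$\sum_kc_k(s,x,s')P_k(x,y,s'\mid s)=\mathbb E\big[\Lambda(s,x,U)\,\mathbb 1\{f_Y(s,x,U)=y,\ f_S(s,x,U)=s'\}\big].\tag{7}$$
Admissibility gives $\tilde T\le T$ in every compatible model of the class. In particular $\eta\ge0$. The operator in Eq. (4) is thus a $\gamma$-contraction, and its fixed point takes values in $[a/(1-\gamma),\,b/(1-\gamma)]$.

The difference $T-\tilde T$ is nonnegative and has mass $\eta(s,x)$. Subtracting Eq. (4) from the ordinary Bellman equation gives
$$V_\pi(s)-\underline V(s)=\sum_x\pi(x\mid s)\Big(h(s,x)+\gamma\sum_{y,s'}T(y,s'\mid s,x)\big(V_\pi(s')-\underline V(s')\big)\Big),$$
where
$$h(s,x)=\sum_{y,s'}(T-\tilde T)(y,s'\mid s,x)\,\big(y-a+\gamma\underline V(s')-\gamma\min\underline V\big).$$
We have $0\le h\le\eta\,(b-a)/(1-\gamma)$. Iterating shows that $V_\pi-\underline V$ lies between zero and half of the right side of Eq. (5). The same argument applies to $\overline V-V_\pi$.

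If $\Lambda=1$ in the true model, then $\tilde T$ has mass one by Eq. (7). Any kernel dominating $\tilde T$ must then equal it. $\square$

**Theorem 2 (Identification from Few Tasks).**

*Proof.* Fix $s,x,u$ in a fully informed model. Let $z=f_S(s,x,u)$ and $Z=\ell(z)$.

We first describe when $x$ is chosen. For each action whose successor has a label other than $Z$, record the least index on which that label differs from $Z$. Let $D$ be the set of recorded indices, so that $|D|\le m-1$. Among the actions whose successors have label $Z$, the preferred one does not depend on the goal. Let $\tau\in\{0,1\}$ indicate that it is $x$. Under $\succ_J$, the indicator of choosing $x$ is
$$p(J)=\tau\prod_{i\in D}\mathbb 1\{J\text{ and }Z\text{ agree at }i\}.\tag{8}$$
This is a multilinear polynomial of degree at most $m-1\le d$ in the membership indicators of $J$.

Complementing $J$ multiplies each coefficient of degree $d$ by $(-1)^d$. Hence
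$$q(J)=p(J)+(-1)^{d+1}p([L]\setminus J)$$
has degree less than $d$. By Möbius inversion, its coefficient on the monomial indexed by $I$ is $\sum_{J\subseteq I}(-1)^{|I|-|J|}q(J)$. Summing these coefficients over $I\subseteq Z$ with $|I|<d$ gives
$$q(Z)=\sum_{|J|<d}w_J(z)\,q(J)=\Lambda(s,x,u).$$
By Eq. (8), $p(Z)=\tau$ and $p([L]\setminus Z)=\tau\,\mathbb 1\{D=\emptyset\}$. Therefore
$$\Lambda(s,x,u)=\tau\,\big(1+(-1)^{d+1}\mathbb 1\{D=\emptyset\}\big).\tag{9}$$
If no other action leads to a state labelled $Z$, then $\tau=1$ and $D\ne\emptyset$, so $\Lambda=1$. Together with Theorem 1, this proves (i).

For even $d$, Eq. (9) gives $\Lambda\in\{0,1\}$, so the weights are admissible. By Eq. (7), $\eta(s,x)=P(\Lambda=0)$, which is at most the probability of a shared label. With distinct successors and random labels, a union bound gives $\mathbb E\,\eta(s,x)\le(m-1)2^{-L}$. The trajectory law under $\pi$ does not depend on the labels, so Eq. (5) proves (ii).

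For (iii), consider the space of multilinear polynomials of degree less than $m$. Its dimension is $R=\sum_{i<m}\binom Li$. Suppose that evaluations at the goals drawn so far do not span its dual. Then some nonzero polynomial in the space vanishes at all of those goals.

This polynomial is nonzero on at least a fraction $2^{1-m}$ of all goals. Indeed, after fixing the variables outside a monomial of highest degree, a nonzero multilinear polynomial in at most $m-1$ variables remains. Each new goal therefore raises the rank with probability at least $2^{1-m}$, and full rank takes at most $2^{m-1}R$ draws in expectation.

At full rank, evaluation at each $\ell(s')$ is a linear combination of evaluations at the sampled goals. Use its coefficients as weights. Then $\Lambda=p(Z)=\tau\le1$ in every fully informed model, with equality in the true model. Theorem 1 applies. $\square$

**Corollary 1 (Signed Eligibility Traces).**

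*Proof.* We show by induction on $t$ that $\mathbb E[e_t\Phi]=\mathbb E_\pi[\Phi]$ for every bounded function $\Phi$ of the noise, states, actions and rewards through step $t$, including $S_{t+1}$. The case $t=0$ is immediate.

Condition on the past and on $U_t$, and let $\Phi_x$ be the value of $\Phi$ if action $x$ is taken. Averaging $e_t\Phi$ over $k_t$ gives
$$e_{t-1}\sum_x\pi(x\mid S_t)\,\Lambda(S_t,x,U_t)\,\Phi_x=e_{t-1}\sum_x\pi(x\mid S_t)\,\Phi_x.$$
Now average over $U_t$, whose conditional law does not involve the tasks, and apply the induction hypothesis. $\square$

**Theorem 3 (Number of Tasks Required).**

*Proof.* With the tie-breaking rule of $\mathcal M_0$, task $k$ induces a strict ranking $\succ_k$ of the states. For a state $z$ and a set $C$ of $m-1$ other states, let $t_{z,C}\in\{0,1\}^K$ mark the tasks that rank $z$ above all of $C$. Call $z$ *solvable* if some $c_z\in\mathbb R^K$ satisfies
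$$\langle c_z,t_{z,C}\rangle=1\quad\text{for all }C.\tag{10}$$
We first find a state that is not solvable, and then use it to construct the two models.

*Step 1.* Suppose every state is solvable. By Cramer's rule, we may take each $c_z$ rational, with a common denominator that is a minor of order at most $K$ of a $0/1$ matrix. By Hadamard's inequality, this denominator is at most $K^{K/2}$. It therefore has at most $K/2$ prime factors larger than $K$.

Consider the $j$-th primes for $K+m<j\le2K+m$. There are $K$ of them, each larger than $K+m$ and at most $(2K+m)^2$. Each denominator is coprime to at least half of them. So one of these primes, $p$, is coprime to the denominators of at least $n/2$ states.

Reduce the vectors $c_z$ of those states modulo $p$. By the pigeonhole principle, there is a set $\mathcal Z$ of states with a common residue $\bar c\in\mathbb F_p^K$ and
$$|\mathcal Z|\ge\frac n{2p^K}>2m\,2^K.$$
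We compute $\sum_k\bar c_k$ in two ways.

First, take any $B\subseteq\mathcal Z$ of size $m$. Each task ranks exactly one member of $B$ highest, so $\sum_{z\in B}t_{z,B\setminus\{z\}}$ is the all-ones vector. Eq. (10) gives
$$\sum_k\bar c_k\equiv m\pmod p.\tag{11}$$

Second, let $\sigma_{z,z'}\in\{0,1\}^K$ mark the tasks with $z\succ_kz'$. Call $z'$ *rare for* $z$ if fewer than $m-1$ states $z''\ne z$ satisfy $\sigma_{z,z''}=\sigma_{z,z'}$. At most $(m-2)2^K$ states are rare for a given $z$. Since $|\mathcal Z|(m-2)2^K<\binom{|\mathcal Z|}2$, there are distinct $z,z'\in\mathcal Z$, neither of which is rare for the other.

Choose $C$ to consist of $m-1$ states that share the pattern $\sigma_{z,z'}$. Then $t_{z,C}=\sigma_{z,z'}$, so $\langle\bar c,\sigma_{z,z'}\rangle\equiv1$. Likewise $\langle\bar c,\sigma_{z',z}\rangle\equiv1$. These two patterns add up to the all-ones vector, so
$$\sum_k\bar c_k\equiv2\pmod p.\tag{12}$$
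Eqs. (11) and (12) contradict $0<m-2<p$. Hence some state $z$ is not solvable.

*Step 2.* For this $z$, linear duality gives a vector $(\lambda_C)$ with
$$\sum_C\lambda_Ct_{z,C}=0,\qquad\sum_C\lambda_C\ne0.\tag{13}$$
The kernel of a matrix is spanned by its vectors of minimal support, so we may take $\lambda$ to have minimal support. By Cramer's rule, it can be scaled so that its entries are signed minors of order at most $K$. Thus $\lambda$ is integral, $|\lambda_C|\le K^{K/2}$, and we may assume $\sum_C\lambda_C\ge1$.

Let $E_C$ be the event that $F(x)=z$ and the other actions lead to the states in $C$. These events are disjoint and have a common probability $\rho\ge n^{-m}$. On $E_C$, change the reward of $x$ to
$$\mathbb 1\Big\{\xi\le\tfrac12\pm\tfrac12K^{-K/2}\lambda_C\Big\},$$
using one sign for each new model.

The demonstrators do not optimize this reward, so their choices are unchanged. Task $k$ selects $x$ on $E_C$ exactly when the $k$-th entry of $t_{z,C}$ is 1. By Eq. (13), the changes to each $P_k$ cancel. The mean reward of $x$, however, moves by $\pm\frac12K^{-K/2}\rho\sum_C\lambda_C$, which has absolute value at least $\Delta$. $\square$

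**Intersection bounds in $\mathcal M_0$.** Let $K\le n/2$ and $j=\lfloor n/(2K)\rfloor\ge n/(4K)$. At least $n/2$ states lie outside the top $j$ of every ranking. Given that $F(x)$ is such a state, any fixed other action has a better successor under task $k$ with probability at least $j/(n-1)\ge1/(4K)$. So $\max_kP_k\le(1-1/(4K))\,T$ on outcomes of total probability at least $1/2$. This gives $\eta\ge1/(8K)$.

**Theorem 4 (Generic Identification).**

*Proof.* Fix $s,x$. Adding a constant to $W$ changes no choice. We therefore work in the space $\mathcal E$ of vectors with zero sum, which has dimension $n-1$ and contains all contrasts. Every hyperplane below is a linear hyperplane of $\mathcal E$.

Call $\delta_{x'}(o)^\perp$ a *wall*. By (a) and (b), the walls are distinct. Their number is $R\le N(m-1)$. The *facet* of $(o,x')$ is the set of points on that wall at which all other contrasts of $o$ are strictly positive. By (a), it is a nonempty, relatively open subset of the wall.

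*Step 1: choosing the tasks.* Put $M=Rn$. If $n=2$, then (a) and (b) force $m=2$ and a single signal value. One task then selects $x$ surely, and giving it weight 1 proves the claim. Assume from now on that $n\ge3$.

Choose $M$ points on each facet, lying on no other wall, such that any $n-2$ of them are linearly independent. A wall contains exactly $M$ chosen points. Any other hyperplane contains at most $n-3$ points from each facet, since $n-2$ of them would span the wall. So every hyperplane contains at most $M$ chosen points.

Surround the points by open balls of a common radius, small enough that:

1. each ball meets only its own wall;
2. every hyperplane meets at most $M$ balls.

The second property follows from compactness. If it failed at arbitrarily small radii, a convergent subsequence of unit normals would give a hyperplane through $M+1$ chosen points.

In each ball belonging to $(o,x')$, choose any $W^+$ with $\langle\delta_{x'}(o),W^+\rangle>0$ and any $W^-$ with $\langle\delta_{x'}(o),W^-\rangle<0$. Give the corresponding tasks the weights $\pm1/((m-1)M)$ at $(s,x)$. Then
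$$\Lambda=\frac1{(m-1)M}\sum_{\text{balls}}\big(\chi_{W^+}(x\mid s,u)-\chi_{W^-}(x\mid s,u)\big).\tag{14}$$

*Step 2: admissibility.* Take any model and any signal value, with contrasts $\delta'_{x'}$. Suppose a summand in Eq. (14) is positive. Then $x$ is chosen at $W^+$, and some $x'\ne x$ is chosen at $W^-$. Hence
$$\langle\delta'_{x'},W^+\rangle\ge0\ge\langle\delta'_{x'},W^-\rangle.$$
The vector $\delta'_{x'}$ is nonzero, since otherwise each of $x$ and $x'$ would have priority over the other. The hyperplane $(\delta'_{x'})^\perp$ therefore meets the ball. There are at most $m-1$ such hyperplanes, and each meets at most $M$ balls. So $\Lambda\le1$.

*Step 3: equality in the true model.* Let the signal be $o$. In the $(m-1)M$ balls belonging to $o$, action $x$ is chosen at $W^+$ and not at $W^-$. On every other ball, each contrast of $o$ has a constant nonzero sign, so the summand is zero. Thus $\Lambda=1$.

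Repeat the construction for each $(s,x)$, giving weight zero to the tasks built for other pairs. This uses at most $2N^2m^3n^2$ tasks, and Theorem 1 gives identification.

Finally, each task only needs its preference vector to lie in a specified nonempty open set. Since $r\mapsto W$ is a homeomorphism, a random payoff meets each requirement with positive probability. All of the finitely many requirements are therefore met after finitely many draws, almost surely. $\square$

**Theorem 5 (Three Actions, Arbitrary Signals).**

*Proof.* We use the injectivity of the hemispherical transform (Rubin, 1999): if $\mu$ is a finite odd signed measure on a Euclidean unit sphere, and $\int\operatorname{sgn}\langle\theta,W\rangle\,\mu(d\theta)=0$ for almost every $W$, then $\mu=0$. We apply it on the unit sphere of $\mathcal E$. Write $\check\mu$ for the reflection of $\mu$, and $\|\mu\|$ for its total variation norm.

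In any three-action model, associate a measure $\mu_o$ on the sphere with each signal $o$:

- If both contrasts are nonzero, put mass $1/2$ at each of their directions.
- If exactly one contrast is zero and $x$ has priority over that action, put mass 1 at the direction of the other contrast.
- Otherwise, put $\mu_o=0$.

Checking the possible signs of the contrasts gives
$$\chi_W(x\mid s,u)-\chi_{-W}(x\mid s,u)=\int\operatorname{sgn}\langle\theta,W\rangle\,\mu_o(d\theta),$$
unless $W$ is orthogonal to a nonzero contrast. Define
$$\nu_{y,s'}=\mathbb E\big[\mathbb 1\{f_Y(s,x,U)=y,\ f_S(s,x,U)=s'\}\,\mu_O\big].$$
Let $P_W$ denote the log of a task with preference vector $W$. By Fubini's theorem, for almost every $W$,
$$P_W(x,y,s'\mid s)-P_{-W}(x,y,s'\mid s)=\tfrac12\int\operatorname{sgn}\langle\theta,W\rangle\,(\nu_{y,s'}-\check\nu_{y,s'})(d\theta).$$
The odd measure $\nu_{y,s'}-\check\nu_{y,s'}$ is therefore the same in all compatible models. In each of them,
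$$\tfrac12\|\nu_{y,s'}-\check\nu_{y,s'}\|\le\|\nu_{y,s'}\|\le T(y,s'\mid s,x).\tag{15}$$

In the true model, $\mu_O$ has mass one and $\nu_{y,s'}\le\nu$. The singularity assumption makes both inequalities in Eq. (15) equalities. The left sides thus sum to one over $(y,s')$, which forces equality in every compatible model. $\square$
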